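\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\theoremstyle{definition}
\newtheorem{Exam}[The]{Example}
\newtheorem{Cox}[The]{Counterexample}
\numberwithin{equation}{section}
\newcommand{\st}{\le_{\textup{st}}}
\newcommand{\Fb}{\overline F}

\begin{document}

\title{A sharp factor of two between relevation and replacement for identical NBUC units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines how far the ageing assumption can be weakened when replacement by new units is compared with relevation, in which each spare has the age of the failed unit. For NBU units, replacement is known to cause stochastically fewer failures. We consider independent units with a common continuous distribution, with finite mean and unbounded support. If this distribution is only NBUC, and in particular if it is DMRL, we prove that the number of failures under replacement by any given time is stochastically at most twice the number under relevation. The factor two cannot be reduced. In both classes, the worst-case number of new units needed to stochastically outlast $n$ units under relevation is $2n-(c+o(1))n/\log n$, where $c=0.898\ldots$ is explicit. No finite factor exists for the NBU(2) and NBUE classes, nor, in the reverse comparison, for the dual of any of these four classes.
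\end{abstract}

\section{Introduction}

Relevation, studied by Krakowski (1973) and Baxter (1982), is the policy under which a failed unit is exchanged for a working unit of the same age. When all units have the same distribution, it coincides with minimal repair. Let $T_n$ be the time of the $n$th failure under this policy and $N(t)$ the number of failures in $[0,t]$. Let $T'_n$ and $N'(t)$ be the same quantities when every spare is new.

Belzunce, Mart\'{\i}nez-Riquelme, Mercader and Ruiz (2026) proved that, for units which are new better than used (NBU),
\begin{equation}\label{known}
T_n\st T'_n\ \text{ for all }n\ge1,\quad\text{that is,}\quad N'(t)\st N(t)\ \text{ for all }t\ge0,
\end{equation}
and that the inequalities are reversed for units which are new worse than used (NWU). Their theorem also covers vectors of failure times and units with different distributions. For identical units, \eqref{known} is the classical Poisson bound for a renewal count (see Marshall and Proschan, 1972, and Barlow and Proschan, 1975, Chapter 6).

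There are standard notions of ageing which do not imply the NBU property. Among them are decreasing mean residual life (DMRL), new better than used in convex order (NBUC), new better than used of second order (NBU(2)), and new better than used in expectation (NBUE). We will see that \eqref{known} can fail in each of these classes. This leads to a quantitative question: how many new units guarantee a stochastically longer service than $n$ units under relevation?

Replacement policies have been compared under weak ageing assumptions by Yue and Cao (2001) and by Belzunce, Ortega and Ruiz (2005, 2006). In that line of work a weaker assumption gives a weaker order, such as the Laplace order, the increasing convex order or an inequality between means. Here we keep the usual stochastic order, which controls the probability of running out of spares, and we let the number of units change. We are not aware of an earlier result of this type.

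For a class $\mathcal C$ of distributions, let $m_{\mathcal C}(n)$ be the least $m$ such that $T_n\st T'_m$ whenever the units have a common distribution in $\mathcal C$, and put $m_{\mathcal C}(n)=\infty$ if there is no such $m$. All distributions are taken to be continuous, with finite mean and unbounded support. By \eqref{known} and the exponential case, $m_{\rm NBU}(n)=n$. Our main result is that, for $\mathcal C={\rm NBUC}$ and for $\mathcal C={\rm DMRL}$,
\[
m_{\mathcal C}(n)\le 2n-1\quad\text{and}\quad m_{\mathcal C}(n)=2n-(c+o(1))\frac{n}{\log n}\ \text{ as }n\to\infty,
\]
where $c=0.898\ldots$. Thus $N'(t)\st 2N(t)$, and no smaller factor is valid in either class. In contrast, $m_{\mathcal C}(2)=\infty$ for the NBU(2) and NBUE classes. The symmetry between positive and negative ageing in \eqref{known} is also lost, since the reverse comparison admits no finite factor in any of the four dual classes.

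Section \ref{Sec2} gives a joint construction of the two policies and recalls the ageing classes. Section \ref{Sec3} contains the comparisons, the lower bounds and the counterexamples. Section \ref{Sec4} applies them to the provision of spares and to age replacement, and Section \ref{Sec5} draws some conclusions.

Monotonicity is understood in the weak sense. We write $\Fb=1-F$ and $x_+=\max\{x,0\}$, and $X\st Y$ means that $P(X>x)\le P(Y>x)$ for all $x$. For random vectors, $\st$ means that $E\phi(\mathbf X)\le E\phi(\mathbf Y)$ for every bounded increasing measurable $\phi$.

\section{Preliminaries on the two policies and on ageing classes}\label{Sec2}

Unless otherwise stated, the units are independent copies of a lifetime $X$ with continuous distribution function $F$, where $F(0)=0$, $\Fb(x)>0$ for all $x$, and $\mu=EX<\infty$. Let $H=-\log\Fb$ and $Q(u)=\inf\{x\ge0: H(x)\ge u\}$. Then $H(Q(u))=u$, and $Q(u)\le t$ if and only if $u\le H(t)$.

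Under relevation the failures form a Poisson process with mean function $H$. We can therefore construct both policies from one sequence $\xi_1,\xi_2,\ldots$ of independent standard exponential variables:
\begin{equation}\label{coupling}
\Gamma_n=\sum_{i=1}^n\xi_i,\qquad T_n=Q(\Gamma_n),\qquad X_i=Q(\xi_i),\qquad T'_n=\sum_{i=1}^nX_i .
\end{equation}
Empty sums are zero. We use this construction throughout. Note that $\Fb(X_i)=e^{-\xi_i}$ is uniform on $(0,1)$, and that $N(t)$ is the number of $n\ge1$ with $\Gamma_n\le H(t)$.

Put $W(x)=\int_x^\infty\Fb(y)\,dy$, and let $\mu(x)=W(x)/\Fb(x)$ be the mean residual life, so that $\mu(0)=\mu$. We have
\begin{equation}\label{mrl}
\Fb(x)=\frac{\mu}{\mu(x)}\exp\Big\{-\int_0^x\frac{dy}{\mu(y)}\Big\}.
\end{equation}
If $X$ has hazard rate $r$, then $\mu'(x)=r(x)\mu(x)-1$ almost everywhere. The lifetime $X$ is called
\begin{itemize}
\item NBU, if $\Fb(s+x)\le\Fb(s)\Fb(x)$ for all $s,x\ge0$;
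\item NBUC, if $W(s+x)\le\Fb(s)W(x)$ for all $s,x\ge0$ (Cao and Wang, 1991);
\item NBU(2), if $\int_0^x\Fb(s+y)\,dy\le\Fb(s)\int_0^x\Fb(y)\,dy$ for all $s,x\ge0$ (Deshpande, Kochar and Singh, 1986);
\item DMRL, if $\mu(x)$ is decreasing;
\item NBUE, if $\mu(x)\le\mu$ for all $x\ge0$.
\end{itemize}
Reversing these conditions gives the dual classes NWU, NWUC, NWU(2), IMRL and NWUE. The following implications, and their duals, are standard:
\[
\text{NBU or DMRL}\Rightarrow\text{NBUC}\Rightarrow\text{NBUE},\qquad
\text{NBU}\Rightarrow\text{NBU(2)}\Rightarrow\text{NBUE}.
\]
For instance, if $X$ is DMRL then $W$ is log-concave, and so $W(s+x)/W(x)\le W(s)/\mu\le\Fb(s)$.

We need some familiar consequences of the NBUE property, and include their short proofs.

\begin{Lem}\label{nbue}
Let $X$ be NBUE with $\mu=1$. For all $x,y,t\ge0$ and all integers $k\ge0$,
\begin{itemize}
\item[a)] $W(x+y)\le e^{-x}W(y)$;
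\item[b)] $F(x)\le x$;
\item[c)] $t\le E[X|X>t]\le H(t)+1$;
\item[d)] $E(1-T'_k)_+\le E(1-\Gamma_k)_+$.
\end{itemize}
\end{Lem}

\begin{proof}
The hypothesis says that $W\le\Fb=-W'$. This gives a), and also $F(x)\le1-W(x)\le x$. For c), let $\tau=E[X|X>t]\ge\max\{1,t\}$. Then
\[
\Fb(t)=E[X-\tau+1;\,X>t]\le E(X-\tau+1)_+=W(\tau-1)\le e^{1-\tau}.
\]
Finally, $EX=1$ and $W(x)\le e^{-x}$ mean that $X$ is smaller than $\xi_1$ in the convex order. This order is preserved by independent sums (Shaked and Shanthikumar, 2007, Section 3.A), which gives d).
\end{proof}

We write $z_k=E(1-\Gamma_{k-1})_+$ for $k\ge1$. This sequence decreases from $z_1=1$, and
\[
z_k=\int_0^1(1-x)\frac{x^{k-2}e^{-x}}{(k-2)!}\,dx,\qquad k\ge2 .
\]
In particular $\sum_kz_k=3/2$ and
\begin{equation}\label{zvalues}
\begin{gathered}
z_2=\frac1e<0.368,\qquad z_3=\frac3e-1<0.104,\qquad z_4=\frac{11}{2e}-2<0.0234,\\
z_5=\frac{49}{6e}-3<0.0044,\qquad z_6=\frac{87}{8e}-4<0.0007 .
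\end{gathered}
\end{equation}
Moreover, $k!\,z_k$ is the mean of $e^{-x}$ under the beta distribution with parameters $(k-1,2)$, which increases stochastically with $k$. Hence
\begin{equation}\label{zbound}
z_k\le 1/k!\ \text{ for }k\ge1,\qquad z_k\le 24z_4/k!<0.57/k!\ \text{ for }k\ge4 .
\end{equation}

\section{Comparison of the two policies beyond the NBU class}\label{Sec3}

Whenever a time $t$ is fixed, we use the abbreviations
\[
h=H(t),\qquad p=\Fb(t)=e^{-h},\qquad q=F(t)=1-p .
\]
If $h=0$, neither policy has a failure by time $t$, so we assume $h>0$.

We first show that, for NBUC units, replacement cannot fall far behind relevation, either in time or in the number of failures.

\begin{The}\label{additive}
Let $X$ be NBUC. Then
\begin{itemize}
\item[a)] $(T_1,\ldots,T_n)\st(T'_1+\mu,\ldots,T'_n+\mu)$ for all $n\ge1$;
\item[b)] in the construction \eqref{coupling}, for all $j\ge0$ and $k\ge1$,
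\begin{equation}\label{conditional}
P(T'_{j+k}\le t\,|\,N(t)=j)\le\min\{z_k,q^k\}.
\end{equation}
Consequently $N'(t)\st N(t)+Z$, where $Z$ is independent of $N(t)$, $P(Z\ge k)=z_k$ and $EZ=3/2$.
\end{itemize}
\end{The}

\begin{proof}
By a change of scale we may take $\mu=1$. Applying the NBUC inequality $n$ times gives $W(T'_n)\le\prod_{i=1}^n\Fb(X_i)=e^{-\Gamma_n}$. Also $W(y)\ge(t-y)\Fb(t)$ for all $y,t\ge0$. Therefore
\begin{equation}\label{pathwise}
t-T'_n\le e^{H(t)-\Gamma_n}\quad\text{for all }t\ge0\text{ and }n\ge1 .
\end{equation}
The choice $t=T_n$ gives $T_n\le T'_n+1$ for all $n$, which proves a).

Now fix $t$ and condition on $N(t)=j$, that is, on $\Gamma_j\le h<\Gamma_{j+1}$. The $k$ variables $\Gamma_{j+1}-h,\xi_{j+2},\ldots,\xi_{j+k}$ are then independent and standard exponential. If $T'_{j+k}\le t$, then $\xi_i\le h$ for all $i\le j+k$. As $\Gamma_{j+1}-h\le\xi_{j+1}$, all $k$ variables are at most $h$, and this gives the bound $q^k$.

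By \eqref{pathwise} with $n=j+1$, the same event implies that
\[
X_{j+2}+\cdots+X_{j+k}\le e^{h-\Gamma_{j+1}}.
\]
The right side is conditionally uniform on $(0,1)$ and independent of the left side. The conditional probability of this inequality is thus $E(1-T'_{k-1})_+$, which is at most $z_k$ by Lemma \ref{nbue} d).
\end{proof}

The first step of this proof amounts to Theorem 3.4 of Belzunce et al.\ (2026), applied with the equilibrium survival function $W/\mu$ for the relevation policy.

The additive bound is weak when $h$ is small, and by itself it does not give $T_n\st T'_m$ for any $m$. The next theorem holds uniformly in $t$.

\begin{The}\label{two}
If $X$ is NBUC, then $T_n\st T'_{2n-1}$ for all $n\ge1$. Equivalently,
\[
N'(t)\st 2N(t),\text{ for all }t\ge0 .
\]
\end{The}

\begin{proof}
The two statements are equivalent because $\{2N(t)\ge 2n-1\}=\{2N(t)\ge2n\}=\{T_n\le t\}$. The case $n=1$ is trivial. Take $\mu=1$, $n\ge2$ and $m=2n-1$, and fix $t$. We have to prove that
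\begin{equation}\label{goal}
P(T'_m\le t)\le P(N(t)\ge n).
\end{equation}

We use one sufficient condition for small $h$ and another for large $h$. First, $P(T'_m\le t)\le q^m$, while
\begin{equation}\label{poisson}
P(N(t)\ge n)=\int_0^q\frac{(-\log(1-u))^{n-1}}{(n-1)!}\,du\ge\frac{q^n}{n!}.
\end{equation}
So \eqref{goal} holds if
\begin{equation}\label{small}
n!\,q^{n-1}\le1 .
\end{equation}
Second, condition on $N(t)$ and note that $N(t)=0$ implies $X_1>t$. By \eqref{conditional}, for any $m>n$, inequality \eqref{goal} holds if
\begin{equation}\label{fine}
\sum_{j=1}^{n-1}\frac{h^j}{j!}z_{m-j}\le\sum_{j=n}^{m-1}\frac{h^j}{j!}\big(1-\min\{z_{m-j},q^{m-j}\}\big),
\end{equation}
and in particular if
\begin{equation}\label{large}
\sum_{j=1}^{n-1}\frac{h^j}{j!}z_{m-j}\le\frac{h^n}{n!}(1-z_{m-n}).
\end{equation}
Dividing by $h^n$ shows that if \eqref{large} holds for one value of $h$, then it holds for all larger values.

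\medskip
\emph{Case $n\ge5$.} Let $h_n=2/(n+2)$. The arithmetic-geometric mean inequality for $2,\ldots,n$ gives $n!\,h_n^{n-1}\le1$. Since $q\le h$, condition \eqref{small} holds for $h\le h_n$. At $h=h_n$, by \eqref{zvalues} and \eqref{zbound}, the left side of \eqref{large} is at most $0.57(1+h_n)^m/m!$ and the right side is at least $0.97h_n^n/n!$. It is therefore enough that
\[
a_n:=\frac{(2n-1)!}{n!}\,\frac{h_n^n}{(1+h_n)^{2n-1}}\ge0.59 .
\]
This holds because $a_5=3024\,(2/7)^5(7/9)^9=0.599\ldots$ and, for $n\ge5$,
\[
\frac{a_{n+1}}{a_n}\ge\frac{4n(2n+1)}{(n+1)(n+3)}\Big(\frac{n+2}{n+3}\Big)^n\frac1{(1+h_{n+1})^2}\ge\frac{55}{12}\cdot\frac1e\cdot\frac{16}{25}>1 .
\]

\emph{Case $n=4$.} If $h\le0.4$, then $q<1/3$ and \eqref{small} holds. At $h=0.4$, condition \eqref{large} follows from \eqref{zvalues}:
\[
hz_6+\frac{h^2}2z_5+\frac{h^3}6z_4<0.00089<0.00095<\frac{h^4}{24}(1-z_3).
\]

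\emph{Case $n=3$.} Suppose that $q\le1/2$. As $\log^2(1-u)\ge u^2+u^3+\frac{11}{12}u^4$, the integral in \eqref{poisson} is at least
\[
\frac{q^3}6+\frac{q^4}8+\frac{11q^5}{120}\ge\frac{121}{120}q^5,
\]
and \eqref{goal} follows. Otherwise $h>\log 2>0.69$. Condition \eqref{fine} reads
\[
\frac{z_4}{h^2}+\frac{z_3}{2h}\le\frac{1-\min\{z_2,q^2\}}6+\frac{h(1-q)}{24}.
\]
For $0.69\le h\le0.8$ we have $q<0.56$, so the left side is below $0.125$ and the right side is above $0.127$. For $h\ge0.8$ the left side is below $0.102$ and the right side is above $0.105$.

\medskip
\emph{Case $n=2$.} By \eqref{small} we may assume $p<1/2$. Let $\phi(x)=P(T'_2>t-x)$, so that $P(T'_3>t)=E\phi(X)$ and $\phi(x)=1$ for $x>t$. We will bound $\phi$ from below on $[0,t]$ by the increasing affine function
\[
\ell(x)=p\left(\tfrac32+x(h-\log2)\right).
\]

We first check that
\begin{equation}\label{ell}
\ell(h+1)\le\tfrac32-\log2<1 .
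\end{equation}
The first inequality is equivalent to $h+1-\log2\le(\frac32-\log2)(e^h-1)/h$. It follows from
\[
h+0.31\le0.8\Big(1+\frac h2+\frac{h^2}6+\frac{h^3}{24}\Big).
\]
Here $30$ times the difference of the two sides is $(h-\frac32)^2(h+3)+(4h^2-11.25h+7.95)$, and the quadratic has negative discriminant. This proves \eqref{ell}.

Let $V_i=\Fb(X_i)$ and $0\le x\le t$. If $T'_2\le t-x$, then $V_1,V_2\ge p$ and, by the NBUC inequality, $V_1V_2\ge W(T'_2)\ge W(t-x)$.

If $x\le1$, we use $W(t-x)\ge px$ to obtain $\phi(x)\ge\psi(x)$, where
\begin{align*}
\psi(x)&=1-P(V_1\ge p,\,V_2\ge p,\,V_1V_2\ge px)\\
&=\begin{cases}2p-p^2,&0\le x\le p,\\ p\,(2-x+x(h+\log x)),&p\le x\le1.\end{cases}
\end{align*}
The function $\psi$ is convex on $[0,1]$, with derivative $p(h+\log x)_+$, and $\ell$ is its tangent at $1/2$. Hence $\phi(x)\ge\ell(x)$.

If $1\le x\le t$, Lemma \ref{nbue} gives $x\le h+1$ and $W(t-x)\ge e^{x-1}W(t-1)\ge pe^{x-1}$. Thus
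\[
\phi(x)\ge P(V_1V_2<pe^{x-1})=pe^{x-1}(2+h-x)=:\chi(x).
\]
We have $(\chi-\ell)'(1)=p\log2>0$ and $\chi''(x)=pe^{x-1}(h-x)$. So $(\chi-\ell)'$ changes sign at most once on $[1,h+1]$, from positive to negative, and $\chi-\ell$ attains its minimum at an endpoint. Since $\chi(1)=\psi(1)\ge\ell(1)$ and $\chi(h+1)=1>\ell(h+1)$, we again have $\phi(x)\ge\ell(x)$.

Finally, let $\tau=E[X|X>t]\le h+1$. Using \eqref{ell},
\begin{align*}
P(T'_3>t)&\ge E[\ell(X);\,X\le t]+p=\ell(1)-p\,\ell(\tau)+p\\
&\ge\ell(1)-p\left(\tfrac32-\log2\right)+p=p(1+h)=P(T_2>t).\qedhere
\end{align*}
\end{proof}

We turn to lower bounds. In the DMRL class the worst case for the replacement policy can be found exactly. For $m\ge1$ and $h>0$, let
\[
B_m(h)=P\big(\Gamma_m\le h+1,\ \max\{\xi_1,\ldots,\xi_m\}\le h\big).
\]

\begin{The}\label{worst}
Fix $t>0$, $h>0$ and $m\ge1$. The supremum of $P(T'_m\le t)$ over all DMRL distributions with $H(t)=h$ is $B_m(h)$. It is unchanged if the distributions are required to have a positive hazard rate.
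\end{The}

\begin{proof}
Let $X$ be DMRL and $0\le x\le t$. From \eqref{mrl} we get $H(x)\le x/\mu(x)$. The residual lifetime $[X-x|X>x]$ is NBUE with mean $\mu(x)$, so Lemma \ref{nbue} c), after a change of scale, gives
\[
t-x\le\mu(x)\,(h-H(x)+1).
\]
Multiplying by $H(x)$ and using $H(x)\mu(x)\le x$, we obtain $H(x)\le(h+1)x/t$. Hence $T'_m\le t$ implies that $\xi_i=H(X_i)\le h$ for all $i\le m$ and that $\Gamma_m\le(h+1)T'_m/t\le h+1$. This proves the upper bound.

For the lower bound, take $a>0$ and $0<\varepsilon<1$, and consider the hazard rate
\begin{equation}\label{extremal}
r(x)=\begin{cases}1,&0\le x\le a,\\ \varepsilon/\{1-(1-\varepsilon)(x-a)\},&a<x\le a+1,\\ 1/\varepsilon,&x>a+1.\end{cases}
\end{equation}
On these three intervals the mean residual life equals $1$, $1-(1-\varepsilon)(x-a)$ and $\varepsilon$, respectively. The distribution is therefore DMRL with mean $1$. Moreover,
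\[
H(a+1)=a+\eta,\qquad\text{where }\eta=\frac{\varepsilon\log(1/\varepsilon)}{1-\varepsilon}\to0\ \text{ as }\varepsilon\to0 .
\]
Since $X_i=\xi_i$ when $\xi_i\le a$, we have $P(T'_m\le a+1)\ge B_m(a)$. Now choose $a=h-\eta$, rescale time so that $a+1$ becomes $t$, and let $\varepsilon\to0$. As $B_m$ is continuous, the result follows.
\end{proof}

The family \eqref{extremal} also shows that $\mu$ cannot be replaced by $b\mu$, with $0\le b<1$, in Theorem \ref{additive} a). Fix $\varepsilon$ with $\eta<1-b$ and take $a=n$. The density of $\Gamma_n$ is of order $n^{-1/2}$ on $[n,n+1]$, so for large $n$
\begin{align*}
P(T'_n+b\le n+1)&\ge P(\Gamma_n\le n+1-b)-ne^{-n}\\
&>P(\Gamma_n\le n+\eta)=P(T_n\le n+1).
\end{align*}

By Theorem \ref{worst}, $m_{\rm DMRL}(n)$ is the least $m$ such that $B_m(h)\le P(\Gamma_n\le h)$ for all $h>0$. When $mh\le h+1$ we simply have $B_m(h)=(1-e^{-h})^m$. In particular,
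\[
B_2(1)>0.39>P(\Gamma_2\le1),\qquad B_4(1/3)>0.0064>P(\Gamma_3\le1/3),
\]
so the number $2n-1$ in Theorem \ref{two} is optimal for $n=2$ and $n=3$.

For large $n$ we can determine the first two terms of the optimal number. Let
\[
\theta=\max_{y>0}\frac{(1-e^{-y})^2}{y}=0.407\ldots,\qquad c=-\log\theta=0.898\ldots .
\]
The maximum is attained at the positive root $y_0=1.256\ldots$ of $e^y=1+2y$.

\begin{The}\label{sharp}
For $\mathcal C={\rm DMRL}$ and for $\mathcal C={\rm NBUC}$,
\[
m_{\mathcal C}(n)=2n-(c+o(1))\frac n{\log n},\text{ as }n\to\infty .
\]
\end{The}

\begin{proof}
Fix $\gamma>0$ and put $d=\lfloor\gamma n/\log n\rfloor$ and $m=2n-d$. Since $m_{\rm DMRL}(n)\le m_{\rm NBUC}(n)$, it is enough to prove, for large $n$, that $m_{\rm DMRL}(n)>m$ if $\gamma>c$, and that $m_{\rm NBUC}(n)\le m$ if $\gamma<c$.

Suppose that $\gamma>c$, and take $h=y_0/n$. Let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$. The density of $(\xi_1,\ldots,\xi_m)$ is at least $e^{-2y_0}$ on $[0,h]^m$, so
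\[
B_m(h)\ge e^{-2y_0}h^m\,P(U_1+\cdots+U_{2n}\le n/y_0).
\]
As $1/(2y_0)<1/2$, Cram\'er's theorem (Dembo and Zeitouni, 1998, Section 2.2) gives
\[
\lim_{n\to\infty}\frac1{2n}\log P(U_1+\cdots+U_{2n}\le n/y_0)=\inf_{s>0}\Big\{\frac s{2y_0}+\log\frac{1-e^{-s}}s\Big\}.
\]
The function in braces is convex, and its derivative vanishes at $s=y_0$ because $e^{y_0}-1=2y_0$. The probability is therefore $e^{o(n)}(e\theta/y_0)^n$. On the other hand, $P(\Gamma_n\le h)\le h^n/n!\le(eh/n)^n$. Consequently
\[
\frac{B_m(h)}{P(\Gamma_n\le h)}\ge e^{o(n)}h^{-d}\theta^n=e^{(\gamma-c+o(1))n}\to\infty,
\]
and $m_{\rm DMRL}(n)>m$ for large $n$ by Theorem \ref{worst}.

Suppose now that $\gamma<c$, and let $X$ be NBUC with $\mu=1$. We prove \eqref{goal} for all $t$, once $n$ exceeds a number which depends only on $\gamma$. At $h=3/n$, by \eqref{zbound}, the left side of \eqref{large} is at most
\[
\frac{(1+h)^m}{m!}\le\frac{e^6(2n)^d}{(2n)!}\le\frac{e^{(\gamma+o(1))n}}{n^n\,n!},
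\]
and the right side is at least $3^n/(2n^nn!)$. Since $\gamma<c<\log3$, this settles all $h\ge3/n$.

It remains to consider $y=nh\in(0,3]$. The variables $U_i=F(X_i)$ are independent and uniform. By Lemma \ref{nbue} b) and c), the event $T'_m\le t$ implies that $U_i\le q\le h$ for $i\le m$ and that $U_1+\cdots+U_m\le1+h$. Therefore
\[
P(T'_m\le t)\le e^{n(1+h)}\Big(\int_0^he^{-nu}du\Big)^m\le e^{n+3}n^{-m}(1-e^{-y})^m .
\]
Also $P(N(t)\ge n)\ge e^{-3}h^n/n!$ and $n!\le en(n/e)^n$. It follows that
\begin{align*}
\frac{P(T'_m\le t)}{P(N(t)\ge n)}&\le e^7n^{d+1}\Big(\frac{(1-e^{-y})^2}y\Big)^{n-d}\Big(\frac{1-e^{-y}}y\Big)^d\\
&\le e^7n^{d+1}\theta^{n-d}=e^{(\gamma-c+o(1))n},
\end{align*}
which is less than $1$ for large $n$.
\end{proof}

The distribution used for the lower bound changes with $n$. The next counterexample shows that a single distribution already requires the factor two.

\begin{Cox}\label{single}
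There is a DMRL distribution with positive hazard rate for which no constants $0<a<2$ and $b\ge0$ satisfy $N'(t)\st aN(t)+b$ for all $t$.

Let $t_k=2^{-k!}$ for $k\ge1$, and put
\[
r(x)=\begin{cases}1,&t_{k+1}<x\le2t_{k+1},\\ t_{k+1},&2t_{k+1}<x\le t_k,\\ 2,&x>1/2 .\end{cases}
\]
On $(0,1/2]$ we have $r(x)\le1$ and $\mu(x)\le1$, so $\mu'(x)\le0$ almost everywhere. Beyond $1/2$ the mean residual life is constant. Hence $X$ is DMRL.

For $k\ge2$ let $n=t_k/(4t_{k+1})$, which is an integer with $\log n\sim\log(1/t_{k+1})$ as $k\to\infty$. Let $m=\lceil an+b\rceil$, so that $m\le2n$ for large $k$. Since $F(2t_{k+1})\ge t_{k+1}/2$ and $H(t_k)\le3t_{k+1}$,
\begin{align*}
P(N'(t_k)\ge m)&\ge F(2t_{k+1})^m\ge n^{-(a+o(1))n},\\
P(aN(t_k)+b\ge m)&\le P(N(t_k)\ge n)\le(3e\,t_{k+1}/n)^n=n^{-(2+o(1))n}.
\end{align*}
The first probability is the larger one for large $k$.
\end{Cox}

It is natural to ask whether a larger factor would allow the NBUC property to be replaced by the NBU(2) or NBUE property. No factor does.

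\begin{Cox}\label{nbu2}
There is an NBU(2), and hence NBUE, distribution for which $T_2\st T'_m$ fails for every $m$.

Let $\Fb(x)=1$ for $x\le1$ and $\Fb(x)=e^{1-x}x^{-2}$ for $x\ge1$. For $s\le1$ the residual lifetime at age $s$ is distributed as $X-s\le X$. For $s\ge1$ its mean is at most $1$, so
\[
\int_0^x\frac{\Fb(s+y)}{\Fb(s)}\,dy\le\min\{1,x\}\le\int_0^x\Fb(y)\,dy .
\]
Thus $X$ is NBU(2).

Let $g(x)=(1+x)^{-2}$ for $x\ge0$. Then $(g*g)(x)\le2g(x/2)\le8g(x)$, and the density of $X$ is at most a constant multiple of $e^{-x}g(x)$. By induction, the density of $T'_m$ is at most $C_me^{-x}g(x)$ for some constant $C_m$. Therefore $P(T'_m>t)\le C_m\Fb(t)$, whereas $P(T_2>t)=(1+H(t))\Fb(t)$. The order fails for large $t$.
\end{Cox}

The comparison \eqref{known} has a counterpart for NWU units, obtained by reversing all the inequalities. Theorem \ref{two} has no such counterpart.

\begin{Cox}\label{dual}
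For every $m$ there is a distribution which is IMRL and NWU(2), and hence NWUC and NWUE, for which $T'_2\st T_m$ fails.

For $L>1$ let $\delta=e^{-4L-5}$, and let $r$ take the values $6$, $1$, $3$ and $\delta$ on $[0,1]$, $(1,L]$, $(L,2L]$ and $(2L,\infty)$, respectively. Then $\Fb(2L)=\delta$ and $W(2L)=1$. On $[0,2L]$ we have $r(x)\ge1$ and $\mu(x)\ge1$, and afterwards $\mu(x)$ is constant. So $X$ is IMRL.

For the NWU(2) property, fix $x$ and let $A(s)=\int_0^x\Fb(s+y)\,dy/\Fb(s)$. We need $A(s)\ge A(0)$. For $0<s<1$,
\[
A'(s)=\frac1{\Fb(s)}\int_s^{s+x}(6-r(y))\Fb(y)\,dy\ge0 .
\]
For $s\ge1$ we have $\Fb(s+y)/\Fb(s)\ge e^{-3y}$, which settles $x\le1$. For $1\le x\le2L$ it gives $A(s)\ge(1-e^{-3})/3>1/6+e^{-6}\ge A(0)$. The inequality extends to $x>2L$ because $\Fb(s+y)=e^{-\delta s}\Fb(y)\ge\Fb(s)\Fb(y)$ for $y\ge2L$.

Finally, if $L$ is large,
\[
P(T'_2>2L)\ge\Fb(L)^2=e^{-2L-10}>e^{-4L-5}\sum_{j=0}^{m-1}\frac{(4L+5)^j}{j!}=P(T_m>2L).
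\]
\end{Cox}

Theorem \ref{two} is univariate and concerns identical units. Unlike in the NBU case, neither restriction can be removed.

\begin{Cox}\label{multi}
Let $F$ have hazard rate $1$ on $[0,1/4]$, $0$ on $(1/4,1/2]$ and $4/3$ afterwards. This distribution is DMRL with mean $1$.

Suppose that $(T_1,T_2)\st(T'_1,T'_m)$ for some $m\ge2$. Then the two vectors can be coupled so that they are ordered almost surely (Shaked and Shanthikumar, 2007, Theorem 6.B.1). Their first coordinates have the same law, so they coincide in this coupling. Hence, for almost every $s\in(0,1/4)$,
\[
0<P(T'_{m-1}\le\tfrac14)\le P(T'_m\le\tfrac12\,|\,T'_1=s)\le P(T_2\le\tfrac12\,|\,T_1=s)\le\tfrac14-s,
\]
which is impossible for $s$ near $1/4$.

Suppose instead that the first unit has lifetime $\frac14+\frac34\xi_1$ and that all later units have distribution $F$. Every unit is DMRL with mean $1$. Under relevation $T_2>1/2$ almost surely, but $P(T'_m\le1/2)>0$. So $T_2\st T'_m$ fails for every $m$.
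\end{Cox}

\section{Applications}\label{Sec4}

We describe two settings in which the NBU comparison is commonly used, and what becomes of it under weaker ageing.

\subsection{Provision of spares}

A mission of length $t$ is to be covered by new units used one after another, with probability at most $\alpha\in(0,1)$ of running out. Suppose that only $\Fb(t)=e^{-h}$ and the ageing class are known, and let $n$ be the least integer with $P(\Gamma_n\le h)\le\alpha$. By \eqref{known}, $n$ units suffice in the NBU class. By Theorem \ref{two}, $2n-1$ units suffice in the NBUC class. By Theorem \ref{worst}, the exact requirement in the DMRL class is the least $m$ with $B_m(h)\le\alpha$. Inclusion-exclusion and the lack of memory of the $\xi_i$ give the formula
\[
B_m(h)=\sum_{i=0}^m(-1)^i\binom mi e^{-ih}\,P(\Gamma_m\le h+1-ih).
\]

\begin{Exam}
Let $h=1/3$, so that one unit survives the mission with probability about $0.72$, and let $\alpha=0.005$. As $P(\Gamma_3\le1/3)=0.0048\ldots$, three NBU units suffice. However,
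\[
B_3(1/3)=0.0227\ldots,\qquad B_4(1/3)=0.0064\ldots,\qquad B_5(1/3)<0.002 .
\]
If the units are only known to be DMRL, five are required. A stock of three may run out more than four times as often as the Poisson bound suggests.
\end{Exam}

\subsection{Age replacement policies}

Let $N^{A,K}(t)$ count the failures in $[0,t]$ when each unit is replaced by a new one at failure or at age $K$, whichever comes first. Belzunce et al.\ (2026) observe that $N^{A,K}(t)\st N(t)$ for NBU units. For NBUC units we have
\[
N^{A,K}(t)\st N(t+\mu),\text{ for all }t\ge0\text{ and }K>0 .
\]
To see this, assume $F(K)>0$, since otherwise there are no failures. The failures form a renewal process whose interarrival survival function is $\Fb_K(x)=\Fb(K)^j\Fb(x-jK)$ for $jK\le x<(j+1)K$. Repeated use of the NBUC inequality gives $W(x+y)\le\Fb_K(x)W(y)$. If the interarrival times are generated from the $\xi_i$ as in \eqref{coupling}, the proof of Theorem \ref{additive} a) applies without change. It shows that the $n$th failure occurs no earlier than $T_n-\mu$.

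\section{Conclusions}\label{Sec5}

For identical units with a continuous distribution, finite mean and unbounded support, the least constant $a$ such that $N'(t)\st aN(t)$ for all $t$ throughout a class is $1$ for NBU and $2$ for NBUC and DMRL. There is no such constant for NBU(2) or NBUE. In the reverse comparison the constant is $1$ for NWU, and there is none for the other four dual classes. Our lower bound of two comes from periods in which failures are rare, and Theorem \ref{additive} is the more informative bound when many failures are expected. We have not decided whether $m_{\rm NBUC}(n)=m_{\rm DMRL}(n)$ for every $n$. They agree for $n\le3$ and in the first two terms of their expansions.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Barlow, R.E. and Proschan, F. (1975). \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, New York.
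\item Baxter, L.A. (1982). Reliability applications of the relevation transform. \emph{Naval Research Logistics Quarterly} 29, 323--330.
\item Belzunce, F., Mart\'{\i}nez-Riquelme, C., Mercader, J.A. and Ruiz, J.M. (2026). Comparisons of policies based on relevation and replacement by a new one unit in reliability. arXiv:2601.17518.
\item Belzunce, F., Ortega, E.M. and Ruiz, J.M. (2005). A note on replacement policy comparisons from NBUC lifetime of the unit. \emph{Statistical Papers} 46, 509--522.
\item Belzunce, F., Ortega, E.M. and Ruiz, J.M. (2006). Comparison of expected failure times for several replacement policies. \emph{IEEE Transactions on Reliability} 55, 490--495.
\item Cao, J. and Wang, Y. (1991). The NBUC and NWUC classes of life distributions. \emph{Journal of Applied Probability} 28, 473--479.
\item Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd edition. Springer, New York.
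\item Deshpande, J.V., Kochar, S.C. and Singh, H. (1986). Aspects of positive ageing. \emph{Journal of Applied Probability} 23, 748--758.
\item Krakowski, M. (1973). The relevation transform and a generalization of the gamma distribution function. \emph{Revue Fran\c{c}aise d'Automatique, Informatique et Recherche Op\'erationnelle} 7, 107--120.
\item Marshall, A.W. and Proschan, F. (1972). Classes of distributions applicable in replacement with renewal theory implications. \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability} 1, 395--415.
\item Shaked, M. and Shanthikumar, J.G. (2007). \emph{Stochastic Orders}. Springer, New York.
\item Yue, D. and Cao, J. (2001). The NBUL class of life distribution and replacement policy comparisons. \emph{Naval Research Logistics} 48, 578--591.
\end{list}

\end{document}
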